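# Not all Strongly Rayleigh Distributions Can Be Built from Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

Strongly Rayleigh distributions are a standard model of negative dependence. Bläser (ICML 2023) showed, under a complexity assumption, that some of them have no small probabilistic generating circuits. His example, like most known ones, is obtained from determinants by operations that preserve real stability. This suggests a circuit model with these operations as gates. We prove unconditionally that this model is not universal, even with unbounded size and approximation. There is an explicit strongly Rayleigh distribution on $n$ variables, uniform on its support, that has total variation distance $1-e^{-\Omega(n)}$ from every distribution the model computes. The obstruction comes from the Hodge–Riemann relations in degree two. Combining it with Yau's theorem, we also obtain a real stable quartic that is not a limit of volume polynomials of complex projective varieties or Kähler manifolds.

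## 1. Introduction

Many learning tasks call for distributions over sets whose elements repel each other. Determinantal point processes (DPPs) are the best known models of this kind (Kulesza & Taskar, 2012). They belong to the larger class of strongly Rayleigh (SR) distributions, whose generating polynomials are real stable (Borcea et al., 2009). Unlike DPPs, this class is defined by a property and comes without a parametrization. One would like to have a model that describes all of it.

Zhang et al. (2021) asked whether small probabilistic generating circuits (PGCs) are such a model. Bläser (2023) showed that they are not, unless the polynomial time hierarchy collapses. His counterexample nevertheless has a short description: multiply linear forms, take the multi-affine part, and invert the variables. It is hard for PGCs because they have no gate for the second step.

This is how SR distributions are usually found. One starts from determinants of positive semidefinite pencils, of which linear forms are the simplest case, and applies operations that preserve stability. Fixed-size DPPs, random spanning trees and the symmetric exclusion process all arise in this way. So the natural response to Bläser's theorem is to turn these operations into gates. We call the resulting model *Rayleigh circuits*. It represents his distribution in polynomial size, and it can only produce SR distributions.

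Can it produce all of them, at least approximately and with arbitrarily many hidden variables? A positive answer would be a structure theorem, saying that all SR distributions come from determinants.

### 1.1. Our work

We show that the answer is negative. We give an explicit SR distribution on $n$ variables that has total variation distance $1-e^{-\Omega(n)}$ and Kullback–Leibler divergence $\Omega(n)$ from every distribution computed by a Rayleigh circuit. There is no bound on the size of the circuit and no complexity assumption. The distribution even has a PGC of linear size.

The reason is a new inequality. Suppose that a Rayleigh circuit computes a distribution on sets of size four. Arrange the probabilities of the sets $\{a,a',b,b'\}$ in a matrix with rows $\{a,a'\}$ and columns $\{b,b'\}$. We prove that its entries are inner products of short vectors, with a bound that depends only on the marginals and not on the circuit. Hence this matrix cannot correlate with a large Hadamard matrix. For general SR distributions it can.

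Our second result shows that the obstruction is not tied to one list of gates. Determinants are special cases of volume polynomials, a much larger class that is preserved by many further operators (Grund et al., 2025; Huh, 2026). We construct a real stable quartic in 2048 variables with nonnegative coefficients that is not a volume polynomial over $\mathbb C$, limits included.

### 1.2. Previous work

Obstructions to *exact* representation are known. Brändén (2011) showed that no power of the basis generating polynomial of the Vámos matroid has a definite determinantal representation. Amini & Brändén (2018) found a large family of stable Vámos-like polynomials, from which we take our distribution. Moreover, the support of an exactly realizable volume polynomial is an algebraic polymatroid (Grund et al., 2025), and the Vámos matroid is not algebraic (Ingleton & Main, 1975).

These arguments depend on which coefficients vanish. They do not apply to approximations of full support by constructions of growing size. Huh (2026, Example 3.4) asks whether the Fano polynomial can be approximated in this way in characteristic other than two. The recent counterexample to the generalized Lax conjecture (OpenAI, 2026) also concerns exact representation, in this case of a cone.

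Outside the stable class, there are Lorentzian polynomials that are not volume polynomials, see (Huh, 2026). Closest to our method is the work of Zeng (2026), who derives inequalities from the Hodge–Riemann relations up to degree two and uses them to exclude certain strictly Lorentzian polynomials. Earlier, van Handel (2023) applied the degree-two relations to matrices of mixed volumes. To our knowledge, no stable polynomial was known to lie outside the closure.

One cannot simply check the Hodge–Riemann relations on a candidate polynomial. They hold in a larger space that includes the hidden variables, and they may fail on the visible part (Nguyen-Dang & Wang, 2026, Example 6.17). Our contribution is a bound on the effect of the hidden directions that is independent of their number.

We use three familiar ideas. The eigenvalues of a hyperbolic polynomial define a Euclidean seminorm (Bauschke et al., 2001). Hadamard matrices do not factor through short vectors, see (Linial et al., 2007). Finally, Yau's theorem reduces inequalities between intersection numbers to the inequality of arithmetic and geometric means, as in (Demailly, 1993).

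### 1.3. Organisation of the paper

Section 2 recalls SR distributions. We define Rayleigh circuits in Section 3 and bring them into a normal form in Section 4. Section 5 presents the two counterexamples. Section 6 states the classical theorems that we need, and Section 7 derives our inequality from them. The main results are Theorem 8.1 with its Corollary 8.2, and Theorem 9.2. Two proofs are given in Appendix A.

## 2. Strongly Rayleigh distributions

We view a distribution $\mu$ on $n$ binary variables as a distribution on subsets of $[n]=\{1,\dots,n\}$. Its generating polynomial is $g_\mu(z)=\sum_S\mu(S)z^S$, where $z^S=\prod_{i\in S}z_i$. A PGC for $\mu$ is an arithmetic circuit that computes $g_\mu$.

**Definition 2.1.** A real polynomial is *stable* if it does not vanish when all its arguments have positive imaginary part. A distribution $\mu$ is *strongly Rayleigh* if $g_\mu$ is stable.

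We write psd for positive semidefinite Hermitian. The following facts are standard, see (Wagner, 2011) for the first three and (Choe et al., 2004) for the last.

**Theorem 2.2.**

1. *If the $A_i$ are psd and $B$ is Hermitian, then $\det(B+\sum_i z_iA_i)$ is stable or zero.*
2. *Products, partial derivatives and substitutions of real numbers preserve the property of being stable or zero.*
3. *So does polarization, which replaces each power $x^k$ of a variable of degree at most $d$ by $e_k(x_1,\dots,x_d)/\binom dk$. Here $e_k$ is the elementary symmetric polynomial.*
4. *The nonzero coefficients of a homogeneous stable polynomial have the same sign. A stable quadratic form with nonnegative coefficients has exactly one positive eigenvalue.*

A homogeneous polynomial $h$ is *hyperbolic* with respect to $e$ if $h(e)\ne0$ and $t\mapsto h(te+x)$ has only real roots for every real $x$. Let $\Lambda$ be the set of those $x$ for which all these roots are nonpositive.

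**Theorem 2.3** (Gårding, 1959)**.** *The set $\Lambda$ is a convex cone with $e$ in its interior, and $h$ is hyperbolic with respect to every interior point of $\Lambda$.*

We compare distributions by the total variation distance $d_{TV}(\mu,\nu)=\frac12\sum_S|\mu(S)-\nu(S)|$ and by the affinity $\rho(\mu,\nu)=\sum_S\sqrt{\mu(S)\nu(S)}$. Recall that

$$1-\rho\le d_{TV}\le\sqrt{1-\rho^2},\qquad \mathrm{KL}(\mu\|\nu)\ge-2\ln\rho(\mu,\nu). \tag{1}$$

## 3. Rayleigh circuits

**Definition 3.1.** A *Rayleigh circuit* is a directed acyclic graph with one output node. Every leaf is labelled with a polynomial $\det(B+\sum_iz_iA_i)$, where $B$ and the $A_i$ are psd. Every other node applies one of the following operations to the polynomials computed by its children.

1. *Product:* $(f,g)\mapsto fg$.
2. *Substitution:* replace variables by affine linear forms with nonnegative coefficients.
3. *Differentiation:* $g\mapsto c_0g+\sum_ic_i\partial_ig$ with all $c_i\ge0$.
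4. *Multi-affine part:* $\mathrm{MAP}_x$ deletes all monomials divisible by $x^2$.
5. *Partial symmetrization* of a multilinear $g$: $g\mapsto(1-\theta)g+\theta\, g\circ\tau$, where $\tau$ exchanges two variables and $0\le\theta\le1$.
6. *Rank rescaling:* $\sum_kg_k\mapsto\sum_kb_kg_k$. Here $g_k$ is the homogeneous part of degree $k$, and $b(u)=\sum_kb_ku^k$ is a nonzero real-rooted polynomial with nonnegative coefficients.
7. *Complement* of a multilinear $g$: $g\mapsto z_1\cdots z_n\,g(1/z_1,\dots,1/z_n)$.

The circuit *computes* the distribution $\mu$ if its output is $g_\mu$.

The number of nodes, the sizes and entries of the matrices, and the number of auxiliary variables are unrestricted. The first three gates include normalization, marginalization, conditioning on the values of variables, and external fields. Rank rescaling with $b(u)=u^k$ conditions on the size of the set.

**Example 3.2.** The DPP with Hermitian kernel $0\preceq K\preceq I$ is a single leaf. Its generating polynomial is $\det(I-K+K^{1/2}\operatorname{diag}(z)K^{1/2})$.

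**Example 3.3.** Let $\mathrm{MAP}$ apply $\mathrm{MAP}_x$ to all variables. By Lemmas 6.5 and 9.1 of (Bläser, 2023), the hard distribution of that paper is the normalized complement of

$$\mathrm{MAP}\Big(\prod_i\big(1+\sum_{j,\delta}e_{i,j}^{(\delta)}\big)\prod_j\big(1+\sum_{i,\delta}e_{i,j}^{(\delta)}\big)\Big).$$

So it has a Rayleigh circuit of polynomial size.

**Remark 3.4.** All gates are continuous on polynomials of bounded degree. If we also allow limits of bounded degree at inner nodes, then the output is a limit of outputs of ordinary circuits. Our lower bounds on distances therefore remain valid. This covers the symmetric exclusion process on a finite graph, which is a limit of partial symmetrizations.

## 4. Rayleigh circuits compute mixed polynomials

**Definition 4.1.** A polynomial is *mixed* if it can be written as

$$g(z)=\partial_{s_1}\cdots\partial_{s_r}\det\Big(B+\sum_iz_iA_i+\sum_{j=1}^rs_jC_j\Big)\Big|_{s=0} \tag{2}$$

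with $r\ge0$ and psd matrices $B,A_i,C_j$ of a common size $m$.

These are multivariate relatives of the mixed characteristic polynomials of Marcus et al. (2015). By Theorem 2.2, they are stable or zero. Their coefficients are nonnegative, as one sees by splitting all matrices into psd matrices of rank one and applying the Cauchy–Binet formula.

**Lemma 4.2.** *Products, substitutions and differentiation preserve mixed polynomials.*

*Proof.* For products, we take block diagonal matrices and disjoint sets of variables $s_j$. A substitution replaces $B$ and the $A_i$ by nonnegative combinations of them. The operator $\partial_c=\sum_ic_i\partial_i$ adds the matrix $C_{r+1}=\sum_ic_iA_i$ to (2). Finally, $(c_0+\partial_c)g=(\partial_y+\partial_c)((1+c_0y)g)|_{y=0}$ for a new variable $y$. □

In particular, the *contraction* $\Gamma_{x,y}\,g=(\partial_x+\partial_y)g|_{x=y=0}$ preserves mixed polynomials. With it, we can apply linear operators through their symbols, as in (Borcea & Brändén, 2009). Let $T$ be a linear map from multilinear polynomials in $z_1,\dots,z_k$ to polynomials in variables $x$. Its symbol is $G(x,y)=\sum_{S\subseteq[k]}T(z^S)\,y^{[k]\setminus S}$. Comparing monomials gives

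$$Tg=\Gamma_{z_1,y_1}\cdots\Gamma_{z_k,y_k}(gG), \tag{3}$$

where further variables of $g$ are treated as constants. Thus every operator with a mixed symbol preserves mixed polynomials.

**Lemma 4.3.** *Multi-affine parts, partial symmetrization and rank rescaling preserve mixed polynomials.*

*Proof.* We have $\mathrm{MAP}_x\,g=\Gamma_{x,y}((\hat x+y)g)$, where the new variable $\hat x$ takes the place of $x$.

The symbol of partial symmetrization is

$$x_1x_2+y_1y_2+(1-\theta)(x_1y_2+x_2y_1)+\theta(x_1y_1+x_2y_2).$$

Assign to $x_1,x_2,y_1,y_2$ the vectors $(1,0)$, $(0,1)$, $(\sqrt{1-\theta},\sqrt\theta)$ and $(-\sqrt\theta,\sqrt{1-\theta})$. By Cauchy–Binet, the symbol is the determinant of the pencil formed by their outer products. So (3) applies.

For rank rescaling, let $g\neq0$. Replacing $B$ by $tB$ in (2) gives the mixed polynomial $F=\sum_kg_kt^{R-k}$ with $R=m-r$. After multiplying by a power of $t$, we may assume $R\ge\deg b$. The operator $b(\partial_u)$ is a composition of differentiation gates. Therefore

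$$q(u)=b(\partial_u)\frac{u^R}{R!}=\sum_k\frac{b_k\,u^{R-k}}{(R-k)!}$$

is mixed, and so it is real-rooted with nonnegative coefficients. Hence $q(\partial_t)$ is a composition of differentiation gates, too. We conclude by noting that $q(\partial_t)F|_{t=0}=\sum_kb_kg_k$. □

**Lemma 4.4.** *The complement of a multilinear mixed polynomial is mixed.*

We prove this in Appendix A.

**Corollary 4.5.** *Rayleigh circuits compute exactly the mixed polynomials. Every distribution that they compute is SR.*

*Proof.* Leaves are mixed, and all gates preserve this by the three lemmas. Conversely, (2) is a leaf followed by differentiations and a substitution. □

On sets of size two, the model is universal. The proof is again in Appendix A.

**Proposition 4.6.** *Every SR distribution on sets of size two is computed by a Rayleigh circuit.*

## 5. Stable polynomials from sign matrices

Let $M\in\{-1,1\}^{N\times N}$. We encode $M$ into a stable polynomial of degree four in two ways.

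**Definition 5.1.** Take $4N$ elements $a_i,a_i',b_j,b_j'$ with $i,j\in[N]$, and let $T_{i,j}=\{a_i,a_i',b_j,b_j'\}$. The distribution $\mu_M$ is uniform on all sets of size four except the sets $T_{i,j}$ with $M_{i,j}=-1$.

**Theorem 5.2** (Amini & Brändén, 2018)**.** *The distribution $\mu_M$ is SR for every $M$.*

This is their theorem that the matroid $V_G$ has the half-plane property for every simple graph $G$ (Theorem 6.5 of the arXiv version). Here $G$ is the bipartite graph of the entries $-1$.

For the second encoding, let $|x|^2=\sum_{v=1}^{2N}x_v^2$ and define

$$h_M(t,x)=(t^2-|x|^2)^2-4\sum_{M_{i,j}=-1}x_i^2x_{N+j}^2.$$

Let $u_0,u_1,\dots,u_{2N}$ be the unit vectors belonging to $t,x_1,\dots,x_{2N}$. With $4N$ variables $w_v^+,w_v^-$, we put

$$f_M(w)=h_M\Big(\sum_{v=1}^{2N}\big(w_v^+(u_0+u_v)+w_v^-(u_0-u_v)\big)\Big).$$

**Lemma 5.3.** *The polynomial $f_M$ is stable and has nonnegative coefficients.*

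*Proof.* Let $s$ be the term subtracted in the definition of $h_M$. For real $x$,

$$0\le s\le4\Big(\sum_{i\le N}x_i^2\Big)\Big(\sum_{j\le N}x_{N+j}^2\Big)\le|x|^4.$$

The roots in $t$ satisfy $t^2=|x|^2\pm\sqrt s\ge0$, so $h_M$ is hyperbolic with respect to $u_0$. Since $h_M(tu_0+u_0\pm u_v)=t^2(t+2)^2$, the vectors $u_0\pm u_v$ lie in $\Lambda$.

A combination of all these vectors with positive coefficients is a positive multiple of $u_0$ plus an element of $\Lambda$. It is therefore an interior point of $\Lambda$. By Theorem 2.3, $h_M$ does not vanish at a complex vector with such an imaginary part. So $f_M$ is stable. Its coefficients are nonnegative by Theorem 2.2, because $f_M(1,\dots,1)>0$. □

The *polar form* of a quartic form $h$ is the symmetric 4-linear form with $[x,x,x,x]=h(x)$. The coefficient of $x_i^2x_{N+j}^2$ in $h_M$ is $2M_{i,j}$. So the polar form of $h_M$ satisfies

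$$[u_0,u_0,u_0,u_0]=1,\qquad[u_i,u_i,u_{N+j},u_{N+j}]=M_{i,j}/3. \tag{4}$$

We write $\sigma(M)$ for the largest singular value of $M$.

**Example 5.4.** For $N=2^k$, the Hadamard matrix $H_N$ has entries $(-1)^{\langle i,j\rangle}$ with $i,j\in\{0,1\}^k$. We have $\sigma(H_N)=\sqrt N$, and more than half of the entries are $1$.

## 6. Hodge theory basics

Let $V$ be a finite-dimensional real vector space with a symmetric 4-linear form $[\cdot,\cdot,\cdot,\cdot]$. Let $e\in V$ satisfy $[e,e,e,e]=1$, and put $V_0=\{b\in V:[b,e,e,e]=0\}$. The symmetric square $\mathrm{Sym}^2V$ is spanned by the formal products $xy$ with $x,y\in V$. It carries the symmetric bilinear form $Q$ given by $Q(xx',yy')=[x,x',y,y']$.

**Definition 6.1.** We call $(V,e)$ a *Hodge–Riemann space* if the following hold.

- **(HR1)** $[b,b,e,e]<0$ for every nonzero $b\in V_0$.
- **(HR2)** $Q(\alpha,\alpha)\ge0$ for every $\alpha\in\mathrm{Sym}^2V$ such that $Q(\alpha,eb)=0$ for all $b\in V$.

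On such a space we put

$$\|x\|^2=4[x,e,e,e]^2-3[x,x,e,e]. \tag{5}$$

For $x=ce+b$ with $b\in V_0$, this equals $c^2-3[b,b,e,e]$. So (5) is a Euclidean norm, and $\|e\|=1$.

There are two sources of such spaces. We write $\partial_C$ for the derivative in the direction of a matrix $C$.

**Theorem 6.2** (Timorin, 1998)**.** *Let $V$ be the space of Hermitian $m\times m$ matrices, and let $E,C_1,\dots,C_{m-4}$ be positive definite. Equip $V$ with the polar form of $h=\partial_{C_1}\cdots\partial_{C_{m-4}}\det$, and assume $h(E)=1$. Then $(V,E)$ is a Hodge–Riemann space.*

These are Timorin's mixed Hodge–Riemann relations in bidegrees $(1,1)$ and $(2,2)$. To translate, identify a Hermitian matrix $X$ with the real $(1,1)$-form $\sqrt{-1}\sum X_{a,b}\,dz_a\wedge d\bar z_b$. The wedge product of $m$ such forms is $\partial_{X_1}\cdots\partial_{X_m}\det$ times a fixed positive volume form. The hypothesis in (HR2) then says that $\alpha\wedge E\wedge C_1\wedge\dots\wedge C_{m-4}=0$, that is, $\alpha$ is primitive.

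The next two theorems are only used in Section 9. In both, $Y$ is a compact connected Kähler manifold of complex dimension four.

**Theorem 6.3** (Hodge, see Voisin, 2002, Chapter 6)**.** *Let $V=H^{1,1}(Y,\mathbb R)$ carry the form $\int_Yx_1x_2x_3x_4$, and let $e$ be a Kähler class with $\int_Ye^4=1$. Then $(V,e)$ is a Hodge–Riemann space. For every Kähler form $\omega$ in $e$, the harmonic representative $\beta$ of a class in $V_0$ satisfies $\beta\wedge\omega^3=0$ at every point.*

**Theorem 6.4** (Yau, 1978)**.** *For every Kähler form $\eta$ and every Kähler class $e'$ on $Y$, there is a Kähler form $\eta'$ in $e'$ such that $\eta'^4$ is a constant multiple of $\eta^4$.*

Finally, we need a fact about multilinear forms.

**Theorem 6.5** (Banach, 1938)**.** *If a symmetric 4-linear form on a Euclidean space satisfies $|[x,x,x,x]|\le\|x\|^4$ for all $x$, then $|[x_1,x_2,x_3,x_4]|\le\prod_a\|x_a\|$ for all $x_1,\dots,x_4$.*

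## 7. Mixed polynomials cannot encode all sign matrices

Let $(V,e)$ be a Hodge–Riemann space. We call $\alpha\in\mathrm{Sym}^2V$ *$r$-bounded* if

$$Q(\alpha,\alpha)\le r^2\qquad\text{and}\qquad|Q(\alpha,eb)|\le r\|b\|\quad\text{for all }b\in V_0.$$

The second condition involves all of $V_0$, including the hidden directions.

**Lemma 7.1.** *Let $\alpha_1,\dots,\alpha_N,\gamma_1,\dots,\gamma_N$ be $r$-bounded. Then every real $N\times N$ matrix $M$ satisfies*

$$\Big|\sum_{i,j}M_{i,j}\,Q(\alpha_i,\gamma_j)\Big|\le7r^2N\sigma(M).$$

*Proof.* By (HR1), for each $\alpha$ there is a unique $w_\alpha\in V_0$ with $Q(\alpha,eb)=[w_\alpha,b,e,e]$ for all $b\in V_0$. It depends linearly on $\alpha$. The element $\alpha^+=\alpha-ew_\alpha$ is $Q$-orthogonal to $eV_0$. Hence $Q=Q_+-Q_-$, where

$$Q_+(\alpha,\gamma)=Q(\alpha^+,\gamma^+),\qquad Q_-(\alpha,\gamma)=-[w_\alpha,w_\gamma,e,e].$$

The form $Q_-$ is positive semidefinite by (HR1). To see the same for $Q_+$, put $c=Q(\alpha^+,e^2)$ and $\pi=\alpha^+-ce^2$. Then $\pi$ is $Q$-orthogonal to $e^2$ and to $eV_0$, hence to $eV$. By (HR2), $Q_+(\alpha,\alpha)=c^2+Q(\pi,\pi)\ge0$.

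Now let $\alpha$ be $r$-bounded. Then

$$Q_-(\alpha,\alpha)=\tfrac13\|w_\alpha\|^2=-Q(\alpha,ew_\alpha)\le r\|w_\alpha\|.$$

So $\|w_\alpha\|\le3r$ and $Q_-(\alpha,\alpha)\le3r^2$. It follows that $Q_+(\alpha,\alpha)=Q(\alpha,\alpha)+Q_-(\alpha,\alpha)\le4r^2$.

For vectors $p_i,q_j$ in a Euclidean space, applying the singular value bound in each coordinate and then Cauchy–Schwarz gives

$$\Big|\sum_{i,j}M_{i,j}\langle p_i,q_j\rangle\Big|\le\sigma(M)\Big(\sum_i\langle p_i,p_i\rangle\Big)^{1/2}\Big(\sum_j\langle q_j,q_j\rangle\Big)^{1/2}.$$

We apply this to $Q_+$ and to $Q_-$ and add the two bounds. □

In the matrix case, stability provides the required boundedness.

**Lemma 7.2.** *In the space of Theorem 6.2, we have $|[X_1,X_2,X_3,X_4]|\le\prod_a\|X_a\|$. In particular, the formal product $XX'\in\mathrm{Sym}^2V$ is $\|X\|\|X'\|$-bounded.*

*Proof.* Let $X$ be Hermitian. The monic quartic $t\mapsto h(tE+X)$ arises from $\det(X+tE+\sum_js_jC_j)$ by differentiating and setting $s=0$. By Theorem 2.2, it equals $\prod_{a=1}^4(t+\lambda_a)$ with real $\lambda_a$. Its coefficients of $t^3$ and $t^2$ are $4[X,E,E,E]$ and $6[X,X,E,E]$. Therefore

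$$\|X\|^2=\tfrac14(\lambda_1^2+\dots+\lambda_4^2). \tag{6}$$

The inequality of arithmetic and geometric means gives $|h(X)|=|\lambda_1\lambda_2\lambda_3\lambda_4|\le\|X\|^4$. The first claim now follows from Theorem 6.5. The second follows from the first, since $\|E\|=1$. □

**Theorem 7.3.** *Let $\nu$ be a distribution on sets of size four that is computed by a Rayleigh circuit. Suppose that every element has marginal probability at most $p$. Let the sets $T_{i,j}$ be as in Definition 5.1. Then every real $N\times N$ matrix $M$ satisfies*

$$\Big|\sum_{i,j}M_{i,j}\,\nu(T_{i,j})\Big|\le\frac{21}2\,p^4N\sigma(M).$$

*Proof.* By Corollary 4.5, $g_\nu$ has the form (2). Up to a positive factor, the homogeneous part of degree four of (2) is

$$\big(\partial_B^{\,m-r-4}\partial_{C_1}\cdots\partial_{C_r}\det\big)\Big(\sum_az_aA_a\Big).$$

After rescaling the $A_a$, we thus have $g_\nu(z)=h(\sum_az_aA_a)$, where $h=\partial_{C_1}\cdots\partial_{C_{m-4}}\det$ and all matrices are psd. Put $E=\sum_aA_a$. Then $h(E)=1$, the marginal of the element $a$ is $4[A_a,E,E,E]$, and

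$$\nu(T_{i,j})=24\,[A_{a_i},A_{a_i'},A_{b_j},A_{b_j'}].$$

Suppose first that $E$ and the $C_j$ are positive definite. Mixed polynomials have nonnegative coefficients, so $[A_a,A_a,E,E]\ge0$. Hence (5) gives $\|A_a\|\le2[A_a,E,E,E]\le p/2$. By Lemma 7.2, the formal products $A_{a_i}A_{a_i'}$ and $A_{b_j}A_{b_j'}$ are $(p^2/4)$-bounded. Lemma 7.1 gives the claim, because $24\cdot7/16=21/2$.

This argument did not use multilinearity. In general, we add $\varepsilon I$ to all $A_a$ and $C_j$, rescale the $A_a$ so that $h(E)=1$, and let $\varepsilon\to0$. All values of the polar form depend continuously on $\varepsilon$. □

## 8. Inapproximability

**Theorem 8.1.** *Let $N\ge2^{18}$ be a power of two and let $M=H_N$. Every distribution $\nu$ computed by a Rayleigh circuit satisfies*

$$d_{TV}(\mu_M,\nu)>\frac1{100N^2}.$$

*Proof.* Assume that the distance is at most $\varepsilon=1/(100N^2)$. We condition $\nu$ on sets of size four, which a Rayleigh circuit can do. This does not decrease the probability of any set in the support of $\mu_M$. So it does not increase $d_{TV}(\mu_M,\nu)=\sum_S\max\{0,\mu_M(S)-\nu(S)\}$.

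Let $K$ be the size of the support of $\mu_M$. Since $\binom{4N}4\ge N^4$ and at most $N^2$ sets are excluded,

$$(1-N^{-2})\binom{4N}4\le K\le\frac{(4N)^4}{24}.$$

Every element lies in $\binom{4N}4/N$ sets of size four. So its marginal under $\mu_M$ is at most $1/(N(1-N^{-2}))$, and its marginal under $\nu$ is at most $1.01/N$. Theorem 7.3 and $\sqrt N\ge512$ give

$$\sum_{i,j}M_{i,j}\,\nu(T_{i,j})\le\frac{11}{N^{5/2}}<\frac{0.022}{N^2}.$$

On the other hand, $\mu_M(T_{i,j})$ equals $1/K$ if $M_{i,j}=1$, and it is zero otherwise. At least $N^2/2$ entries are $1$, so

$$\sum_{i,j}M_{i,j}\,\nu(T_{i,j})\ge\frac{N^2}{2K}-2\varepsilon\ge\Big(\frac3{64}-\frac1{50}\Big)\frac1{N^2}>\frac{0.026}{N^2}.$$

This is a contradiction. □

We have not tried to optimize the constants. Independent copies turn this small gap into an almost maximal one.

**Corollary 8.2.** *There is a constant $c>0$ such that for every $n\ge2^{20}$ there is an explicit SR distribution $\mu_n$ on $n$ variables with the following properties. It is uniform on its support and has a PGC of size $O(n)$. Every distribution $\nu$ computed by a Rayleigh circuit of any size satisfies*

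$$d_{TV}(\mu_n,\nu)\ge1-e^{-cn}\qquad\text{and}\qquad\mathrm{KL}(\mu_n\|\nu)\ge2cn.$$

*Proof.* Let $\mu$ be the distribution of Theorem 8.1 for $N=2^{18}$. It has $2^{20}$ variables. By (1), there is a constant $\rho_0<1$ with $\rho(\mu,\nu)\le\rho_0$ for every $\nu$ computed by a Rayleigh circuit.

Let $\mu_n$ consist of $k=\lfloor n/2^{20}\rfloor$ independent copies of $\mu$, with the remaining variables set to zero. It is SR by Theorems 5.2 and 2.2, and it is uniform on its support. Its generating polynomial is a product of $k$ polynomials of constant size.

Marginalization does not decrease the affinity, so we may discard the remaining variables. Let $\nu'$ be the marginal of $\nu$ on the first $k-1$ blocks. For $S$ with $\nu'(S)>0$, let $\nu_S$ be the conditional distribution of the last block. All of these are computed by Rayleigh circuits. Hence

$$\rho(\mu^{\otimes k},\nu)=\sum_{S:\,\nu'(S)>0}\sqrt{\mu^{\otimes(k-1)}(S)\,\nu'(S)}\;\rho(\mu,\nu_S)\le\rho_0\,\rho(\mu^{\otimes(k-1)},\nu').$$

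By induction, the affinity is at most $\rho_0^k$. Since $k\ge n/2^{21}$, both bounds follow from (1). □

**Remark 8.3.** The zeros of $\mu_M$ are not essential. Running the exclusion process on the complete graph for a sufficiently short time turns $\mu_M$ into an SR distribution that is positive on all sets of size four. By the triangle inequality, it still has positive distance from the model.

## 9. Volume polynomials

We call a quartic form a *volume polynomial* if it is a limit of polynomials

$$\int_Y\Big(\sum_aw_aD_a\Big)^4,$$

where $Y$ is a compact connected Kähler manifold of dimension four and the $D_a$ are Kähler classes. The manifold may vary along the sequence.

This class contains the quartic volume polynomials over $\mathbb C$ in the sense of (Huh, 2026), which are defined by semiample divisors on projective varieties. To see this, resolve singularities and add a small ample class to each divisor. In particular, it contains the volume polynomials of convex bodies in $\mathbb R^4$.

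The intersection form of $Y$ need not be hyperbolic, so Lemma 7.2 is not available on $H^{1,1}(Y,\mathbb R)$. We apply it at each point of $Y$ instead. For a Kähler form $\omega$ and a real $(1,1)$-form $\xi$, let $\|\xi\|_\omega^2$ be the function on $Y$ given by the mean of the squares of the four eigenvalues of $\xi$ relative to $\omega$.

**Lemma 9.1.** *In the space of Theorem 6.3, let $\omega$ be any Kähler form in $e$, and let $\xi$ be any closed real $(1,1)$-form representing a class $x$. Then $x^2$ is $r$-bounded, where $r^2=\int_Y\|\xi\|_\omega^4\,\omega^4$.*

*Proof.* At each point, the quotient $\xi_1\wedge\dots\wedge\xi_4/\omega^4$ is the form of Theorem 6.2 with $m=4$. By (6), its norm is $\|\cdot\|_\omega$. Lemma 7.2 therefore gives $\int\xi^4\le r^2$.

Let $b\in V_0$ have the harmonic representative $\beta$. Since $\beta\wedge\omega^3=0$ at every point, (5) gives

$$\int\|\beta\|_\omega^2\,\omega^4=-3\int\beta^2\wedge\omega^2=\|b\|^2.$$

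By Lemma 7.2 and Cauchy–Schwarz,

$$|Q(x^2,eb)|=\Big|\int\xi^2\wedge\omega\wedge\beta\Big|\le\int\|\xi\|_\omega^2\,\|\beta\|_\omega\,\omega^4\le r\|b\|.\qquad\square$$

Being $r$-bounded depends only on the classes $x$ and $e$. We may therefore choose a different form $\omega$ for each $x$. The following proof relies on this freedom.

**Theorem 9.2.** *Let $N\ge512$ be a power of two and let $M=H_N$. Then the stable polynomial $f_M$ is not a volume polynomial.*

*Proof.* Assume that there is a sequence of manifolds $Y$ with Kähler classes $D_v^\pm$, $v\in[2N]$, whose polynomials converge to $f_M$. We suppress the index of the sequence. All limits are taken along it, with $N$ fixed. Put

$$e_v=\frac{D_v^++D_v^-}2,\qquad x_v=\frac{D_v^+-D_v^-}2,\qquad e=\frac1{2N}\sum_ve_v.$$

The intersection numbers of these classes converge to values of the polar form of $h_M$. Here $x_v$ corresponds to $u_v$, while $e$ and all $e_v$ correspond to $u_0$. By (4), the integral of any product of four of the classes $e_v$ tends to $1$, and

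$$Q(x_i^2,x_{N+j}^2)\to M_{i,j}/3. \tag{7}$$

After rescaling all classes by a factor that tends to $1$, we may assume $\int e^4=1$.

We claim that each $x_v^2$ is $(1+o(1))$-bounded. Fix $v$ and choose Kähler forms $\theta^\pm$ in $D_v^\pm$. The forms $\eta=(\theta^++\theta^-)/2$ and $\xi=(\theta^+-\theta^-)/2$ represent $e_v$ and $x_v$, and they satisfy

$$-\eta\le\xi\le\eta. \tag{8}$$

Let $e'$ be the average of the other $2N-1$ classes $e_u$. By Theorem 6.4, it contains a Kähler form $\eta'$ with $\eta'^4=c\,\eta^4$ for a constant $c$. Integrating shows that $c\to1$. We will apply Lemma 9.1 with the Kähler form

$$\omega=\frac1{2N}\,\eta+\Big(1-\frac1{2N}\Big)\eta',$$

which lies in $e$.

Let $\kappa_1,\dots,\kappa_4>0$ be the eigenvalues of $c^{-1/4}\eta'$ relative to $\eta$. Their product is $1$. So the function $\varphi=\frac14\sum_a\kappa_a-1$ is nonnegative, and

$$\int\varphi\,\eta^4=c^{-1/4}\int e'e_v^3-\int e_v^4\to0.$$

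On the set of positive vectors $\kappa$ with product $1$, the function $\varphi$ has compact sublevel sets and vanishes only at $(1,1,1,1)$. Fix $0<\delta<1$, and let $U\subseteq Y$ be the set where $\eta'\ge(1-\delta)\eta$. Since $c\to1$, the function $\varphi$ is eventually bounded below outside $U$ by a positive constant that depends only on $\delta$. Markov's inequality gives $\int_U\eta^4\to1$.

On $U$ we have $\omega\ge(1-\delta)\eta$. By (8), this implies $\|\xi\|_\omega\le(1-\delta)^{-1}$ on $U$. It also implies $\int_U\omega^4\ge(1-\delta)^4-o(1)$. On all of $Y$ we have $\omega\ge\eta/(2N)$, and hence $\|\xi\|_\omega\le2N$. As $\int_Y\omega^4=1$, we obtain

$$\limsup\int_Y\|\xi\|_\omega^4\,\omega^4\le(1-\delta)^{-4}+(2N)^4\big(1-(1-\delta)^4\big).$$

Letting $\delta\to0$ shows that this limit superior is at most $1$. The claim follows from Lemma 9.1.

We now apply Lemma 7.1 to $\alpha_i=x_i^2$ and $\gamma_j=x_{N+j}^2$ and pass to the limit. By (7), we get $N^2/3\le7N^{3/2}$. This means $N\le441$, a contradiction. □

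**Corollary 9.3.** *There is an SR distribution on sets of size four whose generating polynomial is not a volume polynomial.*

*Proof.* Polarize every variable of $f_{H_{512}}$ with $d=4$ and normalize. This gives an SR distribution by Lemma 5.3 and Theorem 2.2. Identifying the copies of each variable recovers a positive multiple of $f_{H_{512}}$. Identification preserves volume polynomials, since sums of Kähler classes are Kähler. So the claim follows from Theorem 9.2. □

Consequently, no construction that stays within volume polynomials can approximate all homogeneous SR distributions. For the volume polynomials over $\mathbb C$, such constructions include polarization and every homogeneous linear operator whose symbol is itself such a polynomial (Grund et al., 2025, Corollary 1.13).

**Remark 9.4.** Several questions remain open. Rayleigh circuits are universal on sets of size two and fail on sets of size four, but we do not know what happens for size three. Our theorems also do not cover circuits that use the symmetric homogenization of Borcea et al. (2009) as a gate, or circuits that pass through polynomials with negative coefficients. Finally, we do not know whether finitely many additional SR distributions, allowed as leaves, would make the model universal.

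## A. Omitted proofs

*Proof* (of Lemma 4.4). Let $g\ne0$ be multilinear and mixed. We apply the construction for $\mathrm{MAP}_x$ from Lemma 4.3 to every variable. This leaves $g$ unchanged, but each variable now occurs only in a block of size one. So we may assume that $A_i=v_iv_i^*$ in (2).

Write $B=\sum_{a\in I_0}v_av_a^*$ and $C_j=\sum_{a\in I_j}v_av_a^*$, where $[n],I_0,\dots,I_r$ are disjoint index sets with union $J$. By adding a zero vector to $I_0$ if necessary, we may assume $|J|>m$. Let $W$ be the matrix with columns $v_a$, $a\in J$. By Cauchy–Binet,

$$g=\sum_T|\det W_T|^2\,z^{T\cap[n]},$$

where $T$ ranges over the subsets of $J$ of size $m$ that contain exactly one element of each of $I_1,\dots,I_r$.

Since $g\ne0$, the matrix $W$ has rank $m$. Let the rows of $W'$ form a basis of its kernel. By the identity for complementary minors, we can scale $W'$ so that $|\det W'_{J\setminus T}|=|\det W_T|$ for all $T$ of size $m$. The complement of $g$ is therefore

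$$\sum_S|\det W'_S|^2\,z^{S\cap[n]}, \tag{9}$$

where $S$ ranges over the subsets of size $|J|-m$ that *miss* exactly one element of each of $I_1,\dots,I_r$.

Let $v'_a$ be the columns of $W'$, and consider the mixed polynomial

$$\det\Big(\sum_{a\in J}z_av'_av_a'^*\Big)\prod_{j=1}^r\sum_{a\in I_j}y_a.$$

We set $z_a=1$ for $a\in I_0$ and apply $\Gamma_{z_a,y_a}$ for all $a\in I_1\cup\dots\cup I_r$. A monomial survives if and only if it contains exactly one of $z_a,y_a$ for each such $a$. Every monomial contains exactly one $y_a$ from each group $I_j$. Hence the surviving sets $S$ are precisely those in (9). By Lemma 4.2, (9) is mixed. □

*Proof* (of Proposition 4.6). Let $P$ be the symmetric matrix with entries $P_{i,j}=\mu(\{i,j\})$ and zero diagonal. By Theorem 2.2, it has exactly one positive eigenvalue. By the Perron–Frobenius theorem, the corresponding eigenvector can be chosen nonnegative. The spectral decomposition therefore gives $P_{i,j}=w_iw_j-\langle v_i,v_j\rangle$ with numbers $w_i\ge0$ and real vectors $v_i$.

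Since $P_{i,i}=0$, we can write $v_i=w_iq_i$ with unit vectors $q_i$. Define psd matrices by

$$(C_1)_{i,j}=\sqrt{w_iw_j},\qquad(C_2)_{i,j}=\tfrac12\sqrt{w_iw_j}\,\langle q_i,q_j\rangle.$$

Expanding in principal minors, we get

$$\partial_{s_1}\partial_{s_2}\det(\operatorname{diag}(z)+s_1C_1+s_2C_2)\big|_{s=0}=\sum_{i<j}w_iw_j\big(1-\langle q_i,q_j\rangle\big)\,z^{[n]\setminus\{i,j\}}.$$

The coefficients on the right are the numbers $P_{i,j}$. So $g_\mu$ is the complement of this mixed polynomial. □
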